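# A Short Proof of Strong NP-hardness for Distributionally Robust Chance Constraints with Adjustable Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider individual chance constraints under Wasserstein ambiguity whose risk tolerances are decision variables. Zhang (2023) proved that optimization over such constraints is strongly NP-hard, using a construction that forces continuous variables to be binary. We give a shorter proof by a reduction from feedback arc set. It uses one chance constraint per arc and needs no integrality argument. The earlier construction has Wasserstein radius zero, whereas ours works for every fixed radius and every fixed risk budget. The same argument covers penalized risk tolerances with a constant number of samples, and uncertainty on either side of the constraints.

## 1. Introduction

Chance constraints express reliability requirements in planning problems with uncertain data. Given a decision $x\in\mathbb R^d$, a random vector $\xi$ with distribution $f$, and a risk tolerance $\alpha$, an individual chance constraint reads
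$$\mathbb P_f\big(T(\xi)x\ge q(\xi)\big)\ge 1-\alpha,$$
where $T(\xi)$ is a row vector and $q(\xi)$ is a scalar. A *distributionally robust chance constraint* (DRCC) imposes this inequality for every $f$ in an ambiguity set $\mathcal D$.

A planner who faces $\Theta$ such constraints may choose their risk tolerances together with $x$. The feasible region of this *risk-adjustable* model is
$$S=\Big\{(x,\alpha)\in\mathbb R^d\times W:\ \inf_{f\in\mathcal D_\theta}\mathbb P_f\big(T_\theta(\xi)x\ge q_\theta(\xi)\big)\ge 1-\alpha_\theta,\ \ \theta=1,\ldots,\Theta\Big\},\tag{1}$$
where $W\subset[0,1]^\Theta$ is a polyhedron and each $\mathcal D_\theta$ is a Wasserstein ball. The objective is a cost $c^\top x$ plus risk penalties $\sum_\theta g_\theta(\alpha_\theta)$.

Under *right-hand side* (RHS) uncertainty, $T_\theta$ is constant and $q_\theta(\xi)=\xi$ is a scalar random variable. Under *left-hand side* (LHS) uncertainty, $T_\theta$ is affine in $\xi$ and $q_\theta$ is constant. An important choice of $W$ is the risk budget
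$$W_\beta=\Big\{\alpha\ge0:\ \sum_{\theta=1}^\Theta\alpha_\theta\le\beta\Big\},\qquad \beta\in(0,1),$$
which yields the optimized Bonferroni approximation of a joint chance constraint.

### 1.1. Motivation and Related Literature

Shen (2014) and Elçi et al. (2018) develop integer programs for variable risk tolerances under known distributions, and Zhang (2023) does so under Wasserstein ambiguity. The result that justifies integer programming in the latter setting is Theorem 1 of Zhang (2023): optimization over $S$ is strongly NP-hard. This is the theorem we reprove. The reformulations in that paper are separate results, which we neither use nor revisit.

Zhang's proof reduces from binary programming feasibility and has three families of chance constraints. It eliminates the tolerances of one family by Fourier–Motzkin elimination and confines $x$ to the unit cube. It then partitions the coordinates into three classes and uses a counting argument to exclude fractional values. All its ambiguity sets have radius zero, so it does not address the positive radii assumed elsewhere in that paper. Its closest predecessor is the strong NP-hardness of the optimized Bonferroni approximation, due to Xie et al. (2022).

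Some Wasserstein chance-constrained programs are hard even with a fixed tolerance (Xie and Ahmed 2020, Shen and Jiang 2023). Those results do not cover individual DRCCs with RHS uncertainty and continuous decisions. Such constraints become linear inequalities once their tolerances are fixed (Chen et al. 2023, Section 3).

Our proof combines two known ideas. The first is the correspondence between feedback arc sets and violated difference inequalities, which appears in work on infeasible linear systems (Sankaran 1993, Amaldi and Kann 1998). The second is Markov's inequality applied to a coupling, as in the standard comparison of the Wasserstein and Prokhorov metrics (see Gibbs and Su 2002).

### 1.2. Main Contributions

The main contribution is a simpler proof of the hardness theorem. Every real vector $x$ indexed by the vertices of a directed graph already determines a feedback arc set, namely the arcs along which $x$ does not increase. There is therefore no need to force $x$ to be binary, and that task occupies nearly all of the earlier proof. It suffices to charge a fixed amount of risk for each such arc, which a single sample does. The only nonelementary result we use is the NP-completeness of feedback arc set.

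The proof also gives a stronger statement. The radius and the budget can be fixed in advance, all DRCCs can share one ambiguity set, and each DRCC need involve only the difference of two variables.

Section 2 contains the entire proof. Sections 3 and 4 record further consequences for RHS and LHS uncertainty, and Section 5 concludes.

## 2. Wasserstein Ambiguity and NP-hardness

### 2.1. Wasserstein Ambiguity

Scalar uncertainty suffices for all our instances. Let $\mathbb P_0$ assign mass $1/N$ to each of the samples $\xi^1,\ldots,\xi^N\in\mathbb R$. The Wasserstein ambiguity set of radius $\epsilon\ge0$ is
$$\mathcal D=\Big\{f:\ \inf_{\mathbb Q}\mathbb E_{\mathbb Q}|\xi-\xi'|\le\epsilon\Big\},$$
where $\mathbb Q$ ranges over the joint distributions of $\xi\sim\mathbb P_f$ and $\xi'\sim\mathbb P_0$. It contains $\mathbb P_0$.

Let $t\in\mathbb R$ and $L>0$. If $\xi>t$, then $\xi'>t-L$ or $|\xi-\xi'|>L$. Applying Markov's inequality to the last event and taking the infimum over $\mathbb Q$ gives
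$$\mathbb P_f(\xi>t)\le\mathbb P_0(\xi>t-L)+\epsilon/L\qquad\text{for all }f\in\mathcal D.\tag{2}$$

### 2.2. NP-hardness

**Theorem 1.** *Optimization over $S$ is strongly NP-hard. More precisely, fix any rational $\epsilon\ge0$ and $\beta\in(0,1)$. Deciding whether $S$ is nonempty is strongly NP-hard, even with RHS uncertainty, $W=W_\beta$, and a common ambiguity set of radius $\epsilon$.*

*Proof of Theorem 1:* We reduce from the following NP-complete problem (Karp 1972).

*Feedback arc set:* Given a directed graph $G=(V,E)$ and an integer $k$ with $0\le k<|E|$, is there a set $F$ of at most $k$ arcs whose removal leaves no directed cycle?

Let $d=|V|$ and $\Theta=|E|$, and set
$$N=\lfloor k/\beta\rfloor+1,\qquad \eta=\frac{\beta-k/N}{\Theta},\qquad L=\lfloor\epsilon/\eta\rfloor+1 .$$
These choices ensure that $\eta>0$ and
$$k<\beta N<k+1,\qquad k/N+\Theta\eta=\beta,\qquad \epsilon/L\le\eta.\tag{3}$$
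Take the samples $\xi^1=L$ and $\xi^2=\cdots=\xi^N=-2dL$, and consider the instance
$$S=\Big\{(x,\alpha)\in\mathbb R^V\times W_\beta:\ \inf_{f\in\mathcal D}\mathbb P_f(x_v-x_u\ge\xi)\ge1-\alpha_{uv},\ \ (u,v)\in E\Big\}.\tag{4}$$
If $b$ is the denominator of $\beta$, then $N\le bk+1$ and $\eta\ge1/(bN\Theta)$. Hence the size of the instance and all numbers in it are polynomially bounded in the size of $G$. We show that $S\neq\emptyset$ if and only if $G$ has a feedback arc set of size at most $k$.

(i) Suppose that $(x,\alpha)\in S$, and let $F=\{(u,v)\in E:\ x_v\le x_u\}$. Since $x$ cannot increase strictly all the way around a cycle, $F$ is a feedback arc set. For each $(u,v)\in F$, the sample $\xi^1>0$ violates $x_v-x_u\ge\xi$, so $\mathbb P_0\in\mathcal D$ gives $\alpha_{uv}\ge1/N$. Thus $|F|\le\beta N<k+1$.

(ii) Suppose that $F$ is a feedback arc set with $|F|\le k$. Number the vertices $1,\ldots,d$ so that $u<v$ for every $(u,v)\in E\setminus F$, and set
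$$x_v=2Lv,\qquad \alpha_{uv}=\begin{cases}\eta+1/N,&(u,v)\in F,\\ \eta,&(u,v)\notin F.\end{cases}$$
For every arc, $x_v-x_u$ exceeds $\xi^2,\ldots,\xi^N$ by at least $L$. For an arc outside $F$, it also exceeds $\xi^1$ by at least $L$. Since $\epsilon/L\le\eta$, inequality (2) with $t=x_v-x_u$ shows that every DRCC holds. The tolerances sum to at most $k/N+\Theta\eta=\beta$, so $(x,\alpha)\in S$. $\square$

**Remark 1.** At radius zero, the case treated by Zhang (2023), we have $\mathcal D=\{\mathbb P_0\}$ and $L=1$. Even inequality (2) is then unnecessary.

## 3. Risk-Adjustable DRCC with Right-Hand Side Uncertainty

We now apply the same reduction to other versions of the RHS model. Throughout, steps (i) and (ii) refer to the proof of Theorem 1.

### 3.1. Penalized Risk Tolerances

Hardness persists when the budget is replaced by a linear penalty, a feasible point is known, and the sample size is constant.

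**Corollary 1.** *Fix rational $\epsilon\ge0$ and $\bar\alpha\in(0,1)$, and an integer $N>1/\bar\alpha$. With RHS uncertainty, $N$ samples, and $W=[0,\bar\alpha]^\Theta$, minimizing $\sum_\theta\alpha_\theta$ over $S$ is strongly NP-hard, even when a point of $S$ is given.*

*Proof of Corollary 1:* Keep the given $N$ and set
$$\eta=\min\Big\{\bar\alpha-\frac1N,\ \frac1{2N\Theta}\Big\},\qquad \beta=\frac kN+\Theta\eta,\qquad L=\lfloor\epsilon/\eta\rfloor+1 .$$
Then (3) holds and $L=O(\Theta)$. Build instance (4) with $[0,\bar\alpha]^\Theta$ in place of $W_\beta$. The tolerances in step (ii) are at most $\eta+1/N\le\bar\alpha$, so that step turns any feedback arc set into a point of $S$. Taking $F=E$ gives an explicit feasible point.

If $G$ has a feedback arc set of size at most $k$, step (ii) bounds the optimal value by $\beta\le(k+\frac12)/N$. Otherwise, the set $F$ in step (i) always has at least $k+1$ arcs, so every feasible point has value at least $(k+1)/N$. $\square$

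For example, two samples suffice when $\bar\alpha>1/2$. The condition $N>1/\bar\alpha$ is sharp in the following sense: if it fails and $\epsilon>0$, the next proposition describes $S$ by second-order cone constraints. The same threshold is known to make the conditional value-at-risk approximation exact for a fixed tolerance (Chen et al. 2023, Corollary 1).

**Proposition 1.** *Let $\epsilon>0$, let $\xi^1$ be the largest sample, and let $\alpha\in[0,1)$ satisfy $\alpha\le1/N$. Then $\inf_{f\in\mathcal D}\mathbb P_f(Tx\ge\xi)\ge1-\alpha$ if and only if $\alpha(Tx-\xi^1)\ge\epsilon$.*

*Proof of Proposition 1:* Write $t=Tx$. If $\alpha(t-\xi^1)\ge\epsilon$, then (2) with $L=t-\xi^1>0$ gives $\mathbb P_f(\xi>t)\le\alpha$ for all $f\in\mathcal D$.

Otherwise, choose $s>t$ with $s\ge\xi^1$ and $\alpha(s-\xi^1)<\epsilon$. One can take $s=\xi^1$ if $\xi^1>t$, and $s$ slightly above $t$ if not. Since $\alpha\le1/N$, we can move mass $\alpha$ from $\xi^1$ to $s$, at a cost below $\epsilon$. Since $\alpha<1$, we can then move some further positive mass to $s$ while keeping the total cost at most $\epsilon$. The resulting $f\in\mathcal D$ has $\mathbb P_f(\xi>t)>\alpha$. $\square$

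### 3.2. Finite and Continuous Distributions

Zhang (2023) also studies models that admit only finitely supported distributions or only continuous ones. The reduction covers both.

**Corollary 2.** *Theorem 1 and Corollary 1 remain true if $\mathcal D$ is restricted to distributions supported on the samples. For $\epsilon>0$, they also remain true if $\mathcal D$ is restricted to atomless distributions.*

*Proof of Corollary 2:* Shrinking $\mathcal D$ preserves step (ii). Step (i) needs only one admissible distribution with $\mathbb P_f(\xi>0)\ge1/N$. In the first case, use $\mathbb P_0$. In the second, use the distribution of $\xi'+U$, where $\xi'\sim\mathbb P_0$ and $U$ is independent and uniform on $[0,\epsilon]$. $\square$

## 4. Risk-Adjustable DRCC with Left-Hand Side Uncertainty

One additional variable moves the uncertainty to the other side of the constraints.

**Corollary 3.** *Theorem 1 and Corollary 1 hold with LHS uncertainty in place of RHS uncertainty.*

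*Proof of Corollary 3:* Introduce a free variable $x_0$, and replace the inequality $x_v-x_u\ge\xi$ in (4) by
$$x_v-x_u+(L-\xi)\,x_0\ge L .$$
Its coefficients are affine in $\xi$ and its right-hand side is constant. At the sample $\xi^1=L$, it reads $x_v-x_u\ge L$ for every value of $x_0$, so step (i) is unchanged. At $x_0=1$, it is the original inequality, so step (ii) holds with this choice. $\square$

## 5. Conclusions

We proved the strong NP-hardness of risk-adjustable DRCCs from feedback arc set, using one family of difference constraints. The empirical distribution charges risk $1/N$ for every arc along which the decision fails to increase, and Markov's inequality shows that the rest of the Wasserstein ball adds little. The argument applies at every fixed radius. In the RHS instances, fixing the tolerances leaves a linear program, so the hardness comes entirely from the allocation of risk.
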